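# Homotopic Policy Mirror Descent with General Distance-Generating Functions

Claude

*Autonomous unpublished manuscript*

### Sharp Conditions for Policy Convergence, and Exact Recovery of the Maximum-Entropy Optimal Policy

**Abstract.** Li, Lan and Zhao proved that homotopic policy mirror descent (HPMD) converges to the optimal policy that minimizes its distance-generating function $w$. Their general theorem requires one particular stepsize schedule and a decomposable, differentiable $w$ with a tail condition. We prove the same conclusion for every continuous, strictly convex $w$ on the simplex, under conditions on the schedule that are both necessary and sufficient. We also characterize the schedules that guarantee convergence to some optimal policy, which covers unregularized methods with non-decomposable mirror maps. For an explicit nonsmooth $w$, we show that HPMD reaches the maximum-entropy optimal policy exactly after finitely many iterations. No function in the earlier class has this property. In the stochastic setting, with one trajectory per state-action pair and iteration, we find the exact threshold for almost sure policy convergence under equal weights. We also recover the maximum-entropy optimal policy exactly, with high probability, from $\tilde{\mathcal O}(|\mathcal S||\mathcal A|(1-\gamma)^{-5}(\Delta^*)^{-2})$ samples, without knowing the gap $\Delta^*$.

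## 1 Introduction

Let $(\mathcal S,\mathcal A,\mathcal P,c,\gamma)$ be a Markov decision process (MDP) with finitely many states, $n=|\mathcal A|\ge2$ actions, transition kernel $\mathcal P$, costs $c(s,a)\in[0,1]$ and discount factor $\gamma\in(0,1)$. A policy $\pi$ assigns to each state a point $\pi(\cdot|s)$ of the probability simplex $\Delta_{\mathcal A}$. Its value functions are
$$Q^\pi(s,a)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tc(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a\Big],\qquad V^\pi(s)=\langle Q^\pi(s,\cdot),\pi(\cdot|s)\rangle ,$$
and $Q^*,V^*$ denote their pointwise minima over $\pi$. A policy is optimal exactly when it is supported on $\mathcal A^*(s)=\operatorname{Argmin}_aQ^*(s,a)$ at every state. When actions tie, convergence of the values therefore does not determine whether the policies converge, or to what.

Policy mirror descent (PMD) [10, 17] is well understood at the level of values. To control the policy itself, Li, Lan and Zhao [14] introduced HPMD. It adds a vanishing multiple $\tau_kw$ of the distance-generating function to the PMD step with stepsize $\eta_k$. They showed that the iterates converge to
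$$\pi^*_w(\cdot|s)=\operatorname{argmin}\{w(p):p\in\Delta_{\mathcal A},\ \operatorname{supp}p\subseteq\mathcal A^*(s)\}.$$
For symmetric $w$, this is the maximum-entropy optimal policy $\pi_U^*$, which is uniform on each $\mathcal A^*(s)$. Jhaveri et al. [7] later obtained this limit in entropy-regularized MDPs by decoupling two vanishing temperatures.

This leaves three questions open.

The first is which functions and schedules give convergence. The general theorem of [14] takes $\eta_k=\gamma^{-2(k+1)}$ and $1+\eta_k\tau_k=1/\gamma$. It requires $w(p)=\sum_av(p_a)$, with $v$ differentiable on $(0,\infty)$ and a tail condition on its conjugate. A second schedule is treated for the entropy only. For unregularized PMD with a constant stepsize, policy convergence is known for mirror maps with a cocoercive gradient on the closed simplex [15], and for decomposable Legendre maps [12]. Li and Wei [13] recently showed that it can fail for a non-decomposable Legendre map, so some structure is needed.

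The second is whether the limit can be attained. Known finite-time results [12, 14, 15] reach the *set* of optimal policies. In [14], the iterates then approach $\pi_U^*$ asymptotically.

The third is how many samples policy convergence costs. The almost sure result of [14] is for the entropy and uses geometrically growing batches. Its sample complexity is $\tilde{\mathcal O}\big([|\mathcal S||\mathcal A|(1-\gamma)^{-7}\epsilon^{-2}]^{1/(1-2\beta)}\big)$ for a fixed $\beta\in(0,1/2)$.

**Summary of Contributions.** Given $\eta_k>0$ and $\tau_k\ge0$, define
$$u_0=0,\qquad u_{k+1}=\frac{u_k+\eta_k}{1+\eta_k\tau_k},$$
which acts as an inverse temperature. Consider the conditions
$$\text{(C1)}\ \ u_k\to\infty,\qquad \text{(C2)}\ \ \sup_{k\ge1}\frac{u_{k+1}}{u_k}<\infty,\qquad \text{(C3)}\ \ \sum_k\eta_k\tau_k=\infty .$$
Let $\mathcal W$ be the class of all continuous, strictly convex functions $w:\Delta_{\mathcal A}\to\mathbb R$.

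First, we prove that HPMD converges to $\pi_w^*$ for all MDPs and all $w\in\mathcal W$ **if and only if** (C1)–(C3) hold. It converges to some optimal policy for all of them **if and only if** (C1) and (C2) hold (Theorem 1).

Second, we give a function in $\mathcal W$ for which $\pi_k=\pi_U^*$ after $\mathcal O\big(\frac1{1-\gamma}\log\frac{\log (n+1)}{(1-\gamma)\Delta^*}\big)$ iterations (Theorem 2). Here $\Delta^*$ is the gap defined in Section 1.1.

Finally, we treat stochastic HPMD with a single trajectory per state-action pair. For equally weighted estimates, we characterize the schedules that give almost sure convergence to $\pi^*_w$ (Theorem 3). We also give one schedule that yields both a last-iterate $\tilde{\mathcal O}(\epsilon^{-2})$ sample complexity and exact recovery of $\pi_U^*$ (Theorem 4).

**Organization of the Paper.** Section 2 defines the method and proves convergence of the values. Section 3 proves the main theorem, Section 4 treats finite-time convergence, and Section 5 treats sampling. Section 6 concludes.

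### 1.1 Notation and Terminology

We put $H=1/(1-\gamma)$. An unmarked norm is the maximum norm, and inequalities between arrays are entrywise. For $x\in\mathbb R^{\mathcal S\times\mathcal A}$ we write $x(s)=x(s,\cdot)$, and similarly $\pi(s)=\pi(\cdot|s)$. The Bellman operator of $\pi$ is $T^\pi V=c_\pi+\gamma\mathcal P_\pi V$, and $\pi^*$ is any fixed optimal policy.

The gap values are $\delta(s,a)=Q^*(s,a)-V^*(s)$. We let $\Delta^*$ be the minimum of $1$ and all positive gap values. The identities $Q^\pi-Q^*=\gamma\mathcal P(V^\pi-V^*)$ and $V^\pi-V^*=(I-\gamma\mathcal P_\pi)^{-1}(T^\pi V^*-V^*)$ give
$$0\le Q^\pi-Q^*\le H\sum_s\langle\delta(s),\pi(s)\rangle.\tag{1.1}$$

We normalize $w\in\mathcal W$ by an additive constant so that $\min w=0$, and put $\Omega=\max w$. For $x\in\mathbb R^{\mathcal A}$, let
$$\mathsf p(x)=\operatorname{argmin}_{p\in\Delta_{\mathcal A}}\{\langle x,p\rangle+w(p)\}.$$
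Let $\mathsf p_B(x)$ be the minimizer over the face $\Delta_B$ of distributions supported on $B\subseteq\mathcal A$. These minimizers are unique, hence continuous in $x$. They do not change when a constant is added to $x$. Adding the optimality inequalities at $x$ and $x'$ gives
$$\langle x-x',\mathsf p(x)-\mathsf p(x')\rangle\le0.\tag{1.2}$$

## 2 HPMD with General Distance-Generating Functions

Choose $z_0\in\mathbb R^{\mathcal S\times\mathcal A}$ and set $\pi_0(s)=\mathsf p(z_0(s))$. Given an estimate $\hat Q_k$ of $Q^{\pi_k}$, HPMD computes
$$\pi_{k+1}(s)=\operatorname{argmin}_{p\in\Delta_{\mathcal A}}\Big\{\eta_k\big[\langle\hat Q_k(s),p\rangle+\tau_kw(p)\big]+D^p_{\pi_k}(s)\Big\},\qquad z_{k+1}=\frac{z_k+\eta_k\hat Q_k}{1+\eta_k\tau_k},\tag{2.1}$$
where $D^p_{\pi_k}(s)=w(p)-w(\pi_k(s))+\langle z_k(s),p-\pi_k(s)\rangle$.

Thus $\pi_k(s)=\mathsf p(z_k(s))$, and $-z_k(s)$ is a subgradient of $w$ at $\pi_k(s)$. Up to adding constants, this is the subgradient rule in the general theorem of [14]. Every function allowed there belongs to $\mathcal W$. We call the method *exact* if $\hat Q_k=Q^{\pi_k}$ for all $k$.

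Fix any $\beta_0>0$ and define
$$\beta_{k+1}=(1+\eta_k\tau_k)\beta_k,\qquad\alpha_k=\eta_k\beta_k,\qquad A_k=\sum_{t<k}\alpha_t .$$
Then $u_k=A_k/\beta_k$, condition (C3) says that $\beta_k\to\infty$, and
$$\beta_kz_k=\beta_0z_0+\sum_{t<k}\alpha_t\hat Q_t .$$
So (2.1) is a dual averaging method [8, 16].

As in [14], we compare the dual variable with $Q^*$. Let
$$y_k=\frac1{\beta_k}\Big(\beta_0z_0+\sum_{t<k}\alpha_t(Q^{\pi_t}-Q^*)\Big),\qquad\xi_t=\hat Q_t-Q^{\pi_t},\qquad M_k=\sum_{t<k}\alpha_t\xi_t .$$
Then
$$\pi_k(s)=\mathsf p\big(u_k\delta(s)+y_k(s)+M_k(s)/\beta_k\big).\tag{2.2}$$
The first term suppresses non-optimal actions, and the other two decide how ties are broken. We measure the noise by
$$N_k=\max_s\max\Big\{\|M_k(s)\|,\ \Big|\sum_{t<k}\alpha_t\langle\xi_t(s),\pi_t(s)\rangle\Big|\Big\},\qquad\tilde N_k=\sum_{t=1}^{k-1}\frac{\alpha_tN_t}{A_t}.$$
Both vanish for the exact method.

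### 2.1 Global Convergence of the Optimality Gap

For $k\ge1$, put
$$\bar V_k=\frac1{A_k}\sum_{t<k}\alpha_tV^{\pi_t},\qquad e_k=\|V^{\pi_k}-V^*\|,\qquad\bar e_k=\|\bar V_k-V^*\|.$$
Since $Q^\pi=c+\gamma\mathcal PV^\pi$, for every policy $\pi$ we have
$$\sum_{t<k}\alpha_t\langle Q^{\pi_t}(s),\pi(s)\rangle=A_k(T^\pi\bar V_k)(s),\qquad 0\le y_k-\frac{\beta_0z_0}{\beta_k}\le u_k\bar e_k.\tag{2.3}$$
The first lemma bounds the error of the last iterate by that of the average.

**Lemma 1.** *Let $\rho_k=(\beta_k\Omega+2\beta_0\|z_0\|+2N_k)/A_k$ and $\lambda_k=\alpha_k/A_{k+1}$. For $k\ge1$,*
$$e_k\le\gamma\bar e_k+H\rho_k,\qquad\bar e_{k+1}\le(1-\lambda_k/H)\bar e_k+\lambda_kH\rho_k.\tag{2.4}$$
*If (C1) holds and $N_k/A_k\to0$, then $e_k\to0$, $\bar e_k\to0$ and $\|y_k\|/u_k\to0$.*

*Proof.* Fix a state and omit it from the notation. We use the dual averaging potential
$$\Psi_k=\beta_k\min_p\{\langle z_k,p\rangle+w(p)\},$$
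whose minimum is attained at $\pi_k$. Testing $\Psi_{t+1}$ at $\pi_t$ gives
$$\Psi_{t+1}\le\Psi_t+\alpha_t\langle\hat Q_t,\pi_t\rangle+(\beta_{t+1}-\beta_t)\Omega .$$
Sum over $t<k$, and write $R_k=\beta_0\|z_0\|+N_k$. We obtain $\Psi_k\le A_k\bar V_k+\beta_k\Omega+R_k$. By (2.3), evaluating at $\pi_k$ and testing at $\pi^*$ also gives
$$A_kT^{\pi_k}\bar V_k-R_k\le\Psi_k\le A_kT^{\pi^*}\bar V_k+\beta_k\Omega+R_k.\tag{2.5}$$
Hence, at all states,
$$T^{\pi_k}\bar V_k\le\bar V_k+\rho_k,\qquad T^{\pi_k}\bar V_k\le T^{\pi^*}\bar V_k+\rho_k .$$
Iterating the first inequality gives $V^{\pi_k}\le\bar V_k+H\rho_k$. Apply $T^{\pi_k}$ once more, and use the second inequality with $1+\gamma H=H$:
$$V^{\pi_k}\le T^{\pi_k}\bar V_k+\gamma H\rho_k\le T^{\pi^*}\bar V_k+H\rho_k\le V^*+\gamma\bar e_k+H\rho_k .$$
Together with $\bar e_{k+1}\le(1-\lambda_k)\bar e_k+\lambda_ke_k$, this proves (2.4).

Under the additional assumptions, $A_k\ge\beta_0u_k\to\infty$ and $\rho_k\to0$. Since $\prod_{t=1}^k(1-\lambda_t)=A_1/A_{k+1}\to0$, we have $\sum_k\lambda_k=\infty$. So (2.4) gives $\bar e_k\to0$, and then $e_k\to0$. The last claim follows from (2.3). ∎

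## 3 Last-iterate Convergence of the Policy

Lemma 1 gives $y_k=o(u_k)$, whereas identifying the limit requires $y_k\to0$. For decomposable $w$, the analyses in [12, 14] bound the probability of each non-optimal action through a scalar conjugate function. For general $w$ this is unavailable, because that probability also depends on how the ties are currently broken. We control this feedback with a potential function.

### 3.1 Convergence for Strictly Convex Functions

Fix a state $s$, and write $\delta=\delta(s)$ and $B=\mathcal A^*(s)$. For $v>0$ and $y\in\mathbb R^{\mathcal A}$, define
$$G(v,y)=\min_{p\in\Delta_B}\{\langle y,p\rangle+w(p)\}-\min_{p\in\Delta_{\mathcal A}}\{\langle v\delta+y,p\rangle+w(p)\},\qquad r(v,y)=\langle\delta,\mathsf p(v\delta+y)\rangle .$$
Both are nonnegative, and $r$ is nonincreasing in $v$ by (1.2). As the minimizers are unique, Danskin's theorem gives
$$\partial_vG=-r,\qquad\nabla_yG=\mathsf p_B(y)-\mathsf p(v\delta+y).\tag{3.1}$$

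**Lemma 2.** *There is a nonincreasing function $\kappa$, with $\kappa(v)\to0$ as $v\to\infty$, such that for every state and all $\|y\|\le\Delta^*v/4$,*
$$G(v,y)\le\kappa(v),\qquad v\,r(v,y)\le\kappa(v),\qquad\|\mathsf p(v\delta+y)-\mathsf p_B(y)\|_1\le\kappa(v).$$
*In particular, $G(v,\cdot)$ is $\kappa(v)$-Lipschitz on the ball $\|y\|\le\Delta^*v/4$.*

*Proof.* Let $\omega\le\Omega$ be the modulus of continuity of $w$ in the $\ell_1$ norm. Put $p=\mathsf p(v\delta+y)$, $r=r(v,y)$ and $m=\sum_{a\notin B}p_a\le r/\Delta^*$. Obtain $p'\in\Delta_B$ from $p$ by moving the mass $m$ to one action in $B$. By optimality of $p$,
$$\tfrac12vr\le vr-2m\|y\|\le\langle v\delta+y,p-p'\rangle\le w(p')-w(p)\le\omega(2m).$$
Thus $m\le2\Omega/(\Delta^*v)$. With $\omega_v=\omega(4\Omega/(\Delta^*v))$, it follows that $vr\le2\omega_v$. Testing the first minimum in $G$ at $p'$ gives $G\le w(p')-w(p)\le\omega_v$.

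Let $J(p,q)=\frac12w(p)+\frac12w(q)-w(\frac{p+q}2)$. At the midpoint of $p$ and $\mathsf p_B(y)$, the function $\langle v\delta+y,\cdot\rangle+w$ exceeds its minimum by $G/2-J(p,\mathsf p_B(y))$. Hence $J(p,\mathsf p_B(y))\le\omega_v/2$. The function $J$ is continuous on a compact set and vanishes only on the diagonal. Therefore
$$\kappa(v)=\max\big\{2\omega_v,\ \sup\{\|q-q'\|_1:J(q,q')\le\omega_v/2\}\big\}$$
has the stated properties. The Lipschitz bound follows from (3.1). ∎

The next lemma is the main step. The potential $G$ pays for the mass on non-optimal actions. Its Lipschitz constant in $y$ tends to zero, so the feedback through $y_k$ can be absorbed.

**Lemma 3.** *Assume (C1) and (C2).*

1. *If $\beta_k\to\infty$ and $N_k+\tilde N_k=o(\beta_k)$, then $y_k\to0$ and $\pi_k\to\pi_w^*$.*
2. *If $\beta_k$ is bounded and the method is exact, then $y_k$ has a limit $y_\infty$, and $\pi_k(s)\to\mathsf p_{\mathcal A^*(s)}(y_\infty(s))$ for every $s$.*

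*Proof.* Choose $L\ge1$ with $u_{k+1}\le Lu_k$ for all $k\ge1$. Define
$$v_k=\frac{u_k}{2L},\qquad d_k=\beta_{k+1}-\beta_k,\qquad r_k=\sum_s\langle\delta(s),\pi_k(s)\rangle,$$
$$\kappa_k=\kappa(\min\{v_k,v_{k+1}\}),\qquad\zeta_k=4LH|\mathcal S|\kappa_k .$$
Then $\zeta_k\to0$. In both cases $N_k/A_k\to0$. So by Lemma 1 there is $K\ge1$ such that $\|y_k\|\le\Delta^*v_k/4$ and $\zeta_k\le1/2$ for all $k\ge K$.

Fix $k\ge K$ and a state $s$. Put $g_k=G(v_k,y_k(s))$ and $\hat r_k=r(Lv_k,y_k(s))$. We omit $s$ from the arguments of $G$ and $r$.

*Step 1: removing the noise.* Apply (1.2) to the argument in (2.2) and to $\frac12u_k\delta(s)+y_k(s)$. Since $Lv_k=u_k/2$, we get $\frac12u_k(\langle\delta(s),\pi_k(s)\rangle-\hat r_k)\le2N_k/\beta_k$. Equivalently,
$$\langle\delta(s),\pi_k(s)\rangle\le\hat r_k+4N_k/A_k.\tag{3.2}$$

*Step 2: one iteration.* From $A_k=2L\beta_kv_k$ we have
$$0<\frac{\alpha_k}{2L}=\beta_k(v_{k+1}-v_k)+d_kv_{k+1}.\tag{3.3}$$
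We claim that
$$\beta_k(v_{k+1}-v_k)\hat r_k\le\beta_k(g_k-g_{k+1})+\kappa_k\beta_k\|y_{k+1}-y_k\|+\kappa_kd_k.\tag{3.4}$$

Suppose first that $v_{k+1}\ge v_k$. Since $v_{k+1}\le Lv_k$, the monotonicity of $r$ and (3.1) give
$$(v_{k+1}-v_k)\hat r_k\le\int_{v_k}^{v_{k+1}}r(v,y_k)\,dv=g_k-G(v_{k+1},y_k).$$
Both $y_k$ and $y_{k+1}$ lie in the ball of radius $\Delta^*v_{k+1}/4$. The Lipschitz bound for $G(v_{k+1},\cdot)$ now gives (3.4).

Suppose next that $v_{k+1}<v_k$. The left side of (3.4) is then nonpositive. Both points lie in the ball of radius $\Delta^*v_k/4$, so
$$g_{k+1}-g_k\le(v_k-v_{k+1})\,r(v_{k+1},y_{k+1})+\kappa_k\|y_{k+1}-y_k\|.$$
By (3.3), $\beta_k(v_k-v_{k+1})\le d_kv_{k+1}$, and by Lemma 2, $v_{k+1}r(v_{k+1},y_{k+1})\le\kappa_k$. The right side of (3.4) is therefore nonnegative, which proves the claim.

Lemma 2 also gives $v_{k+1}\hat r_k\le Lv_k\hat r_k\le\kappa_k$ and $g_{k+1}\le\kappa_k$. Moreover, $\beta_{k+1}(y_{k+1}-y_k)=\alpha_k(Q^{\pi_k}-Q^*)-d_ky_k$, so (1.1) yields
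$$\beta_k\|y_{k+1}-y_k\|\le H\alpha_kr_k+d_k\|y_k\|.$$
Multiply (3.3) by $\hat r_k$, and insert (3.4) and these three bounds:
$$\frac{\alpha_k\hat r_k}{2L}\le\beta_kg_k-\beta_{k+1}g_{k+1}+\kappa_kH\alpha_kr_k+\kappa_kd_k(3+\|y_k\|).\tag{3.5}$$

*Step 3: summation.* Combine (3.2) and (3.5), and sum over all states and the iterations $K,\dots,k-1$. The terms $\beta_tg_t\ge0$ telescope. On the right, $\alpha_tr_t$ has coefficient $\zeta_t/2\le1/2$, so it can be absorbed on the left. Using (1.1) for the first inequality below, we obtain a constant $C$ such that for all $k\ge K$,
$$\beta_k\|y_k\|\le\beta_0\|z_0\|+H\sum_{t<k}\alpha_tr_t\le C+\sum_{t=K}^{k-1}\zeta_td_t(3+\|y_t\|)+8H|\mathcal S|\tilde N_k.\tag{3.6}$$
Now $\sum_{t<k}d_t\le\beta_k$, and $\tilde N_k/\beta_k$ is bounded. Hence $\|y_k\|\le C'+\frac12\max_{t<k}\|y_t\|$ for a constant $C'$, and $\{y_k\}$ is bounded.

In case 1, we have $\zeta_t(3+\|y_t\|)\to0$ and $\beta_k\to\infty$. The right side of (3.6) is then $o(\beta_k)$, so $y_k\to y_\infty:=0$. In case 2, $\sum_td_t<\infty$, so (3.6) gives $\sum_t\alpha_tr_t<\infty$. By (1.1), $\beta_ky_k$ converges, and hence so does $y_k$.

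In both cases $y_k+M_k/\beta_k\to y_\infty$. By (2.2), the third bound of Lemma 2 and the continuity of $\mathsf p_B$, we conclude that $\pi_k(s)\to\mathsf p_{\mathcal A^*(s)}(y_\infty(s))$. For $y_\infty=0$ this is $\pi_w^*(s)$. ∎

We can now state the main result.

**Theorem 1 (Last-iterate Policy Convergence).** *Fix $\gamma\in(0,1)$ and sequences $\eta_k>0$, $\tau_k\ge0$. Consider exact HPMD.*

*(a) The iterates converge to an optimal policy for every MDP, every $w\in\mathcal W$ and every $z_0$ if and only if (C1) and (C2) hold.*

*(b) The iterates converge to $\pi_w^*$ for every MDP, every $w\in\mathcal W$ and every $z_0$ if and only if (C1), (C2) and (C3) hold.*

*Proof.* Sufficiency is Lemma 3 with $N_k=0$. Necessity is Proposition 1 below. ∎

The conditions are easy to check. Since $1/u_k=(\beta_0+\sum_{t<k}\alpha_t\tau_t)/A_k$, condition (C1) holds whenever $\tau_k\to0$ and $\sum_k\eta_k=\infty$. With $\tilde\eta_k=\eta_k/(1+\eta_k\tau_k)$, we have $u_k\ge\tilde\eta_{k-1}$ and $u_{k+1}\le u_k+\tilde\eta_k$. So (C2) holds whenever $\tilde\eta_{k+1}/\tilde\eta_k$ is bounded.

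In particular, part (b) covers both deterministic schedules of [14], and so contains its general limit theorem. It also covers any constant stepsize with $\tau_k\to0$ and $\sum_k\tau_k=\infty$. Condition (C3) is the counterpart of the classical slow-decay condition for Tikhonov regularization [5].

For $\tau_k=0$, part (a) gives policy convergence whenever $\sum_k\eta_k=\infty$ and $\eta_k=\mathcal O(\sum_{t<k}\eta_t)$. Suppose that $w$ is differentiable in the relative interior of the simplex and has no subgradient on its relative boundary. Then (2.1) is ordinary PMD, and part (a) removes both decomposability and the constant stepsize from the convergence theorem of [12]. The counterexample of [13] is strictly convex in the interior but constant on the face spanned by the optimal actions. Strict convexity on the boundary therefore cannot simply be dropped.

### 3.2 The Necessity of the Stepsize Conditions

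**Proposition 1.** *In each case below there are an MDP with four states and two actions, and a function $w\in\mathcal W$, such that exact HPMD with $z_0=0$ behaves as stated.*

1. *If (C1) fails, then $V^{\pi_k}\not\to V^*$.*
2. *If (C3) fails, then $\pi_k\not\to\pi_w^*$.*
3. *If (C1) holds and (C2) fails, then $\pi_k$ does not converge.*

*Proof.* The states are $s_0,s_1,s_2$ and an absorbing state with zero cost. At $s_0$, action $i\in\{1,2\}$ costs nothing and leads to $s_i$. From $s_1$ and $s_2$, both actions lead to the absorbing state. The two actions cost $(1,0)$ at $s_1$ and $(0,b)$ at $s_2$, where $b\in\{0,1\}$. Both actions are optimal at $s_0$.

Let $\sigma(x)$ be the first coordinate of $\mathsf p((x,0))$. For $\varphi:[0,\infty)\to\mathbb R$, put $E_k(\varphi)=\beta_k^{-1}\sum_{t<k}\alpha_t\varphi(u_t)$. Then $V^{\pi_k}(s_1)=\sigma(u_k)$ and $V^{\pi_k}(s_2)=b(1-\sigma(-u_k))$. Consequently,
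$$\pi_k(1|s_0)=\sigma(Y_k),\qquad Y_k=\gamma E_k\big(x\mapsto\sigma(x)-b(1-\sigma(-x))\big).$$
If $b=0$ and $w$ is symmetric, then $\sigma(0)=1/2$, and the term $t=0$ gives
$$Y_k\ge\frac{\gamma\alpha_0}{2\beta_k}\qquad(k\ge1).\tag{3.7}$$

For cases 1 and 2, take $b=0$ and the negative entropy, so that $\sigma(x)=1/(1+e^x)$. Convergence of $V^{\pi_k}(s_1)$ to $0$ forces $u_k\to\infty$. By (3.7), convergence of $\pi_k(1|s_0)$ to $1/2$ forces $\beta_k\to\infty$.

For case 3, take $b=1$. We construct $\sigma$ by a gliding hump argument and then recover $w$ from it. For $U>0$ let $h_U(x)=U^{-1}\max\{2-x/U,0\}$. By (C1), only finitely many $u_t$ lie below $2U$. Also $\alpha_k/\beta_{k+1}\ge u_{k+1}-u_k$. Therefore
$$\sup_kE_k(h_U)<\infty,\qquad E_k(h_U)\le\frac{2u_k}U,\qquad E_{k+1}(h_{u_k})\ge\frac{u_{k+1}}{u_k}-1 .$$
Since (C2) fails, we can choose $k_1<k_2<\cdots$ such that, with $U_j=u_{k_j}$,
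$$U_j\ge\max\{1,u_{k_1+1},\dots,u_{k_{j-1}+1}\},\qquad2^{-j}E_{k_j+1}(h_{U_j})\ge j+\sum_{i<j}\sup_kE_k(h_{U_i}).$$
Set $\psi_1=\sum_{j\text{ odd}}2^{-j}h_{U_j}$ and $\psi_2=\sum_{j\text{ even}}2^{-j}h_{U_j}$. These functions are continuous, nonincreasing and integrable on $[0,\infty)$. For $i>j$ we have $E_{k_j+1}(h_{U_i})\le2$, and hence
$$(-1)^{j+1}E_{k_j+1}(\psi_1-\psi_2)\ge j-2.\tag{3.8}$$

With $Z=\psi_1(0)+\psi_2(0)$, define $\sigma(x)=\psi_1(x)/Z$ for $x\ge0$ and $\sigma(x)=1-\psi_2(-x)/Z$ for $x\le0$. This function is continuous and nonincreasing, with values in $[0,1]$. Thus $f(x)=\int_x^\infty\sigma$ is convex and differentiable. Put
$$w(t,1-t)=\sup_{x\in\mathbb R}\{-xt-f(x)\},\qquad t\in[0,1].$$
The expression in braces is at most $\int_{-\infty}^0(1-\sigma)<\infty$. So $w$ is a finite closed convex function on a segment, and is therefore continuous.

By conjugacy, $xt+w(t,1-t)$ has the unique minimizer $t=-f'(x)=\sigma(x)$ for every $x$. In particular, $w$ is not affine on any interval, so $w\in\mathcal W$, and it induces the prescribed $\sigma$.

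Finally, $Y_k=\gamma E_k(\psi_1-\psi_2)/Z$. By (3.8), both $0$ and $1$ are limit points of $\pi_k(1|s_0)$. ∎

The same example determines the exact rate for the entropy under the geometric schedule of [14], where $\beta_k=\gamma^{-k}$, $\alpha_k=\gamma^{-3k-2}$ and $u_k\ge\gamma^{1-2k}$ for $k\geq 1$. By Lemma 1 and (2.2), each non-optimal action eventually has probability at most $e^{-\Delta^*u_k/2}$. Thus $\sum_t\alpha_tr_t<\infty$ and $y_k=\mathcal O(\gamma^k)$, which gives $\|\pi_k-\pi_U^*\|=\mathcal O(\gamma^k)$. This improves the rate $\gamma^{k/2}$ of [14], and (3.7) shows that it is sharp.

## 4 Finite-time Convergence to the Maximum-Entropy Optimal Policy

If a symmetric $w$ on two actions is differentiable at $(\frac12,\frac12)$, then $\sigma(x)<1/2$ for all $x>0$. By (3.7), HPMD started from the uniform policy then never equals $\pi_U^*$ on the MDP above with $b=0$, whatever the schedule. This applies to every function allowed in [14].

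The class $\mathcal W$, however, contains functions with a kink at the center of every face. Let $p_{(1)}\ge\dots\ge p_{(n)}$ be the ordered entries of $p$, and let $\mu_i=i\log i-(i-1)\log(i-1)$, with $0\log0=0$. Up to the normalizing constant, define
$$w_\flat(p)=-\Lambda(p)+2\sum_a\Big(p_a+\frac1n\Big)\log\Big(p_a+\frac1n\Big),\qquad\Lambda(p)=\sum_{i=1}^n\mu_ip_{(i)} .$$
Here $\Lambda$ is the discrete layered entropy of C. T. Li [11], and the second term is the shifted entropy used in [3]. Put $\Gamma=1+3\log(n+1)$.

**Lemma 4.** *The function $w_\flat$ is symmetric, continuous and $1$-strongly convex in the $\ell_1$ norm, and $\Omega\le\Gamma$. For $x\in\mathbb R^{\mathcal A}$ and a nonempty $B\subseteq\mathcal A$, the following hold.*

1. *If $x_a>\min_Bx+\Gamma$ for all $a\notin B$, then $\mathsf p(x)\in\Delta_B$.*
2. *If in addition $\max_Bx-\min_Bx\le1$, then $\mathsf p(x)$ is uniform on $B$.*

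*Proof.* We have $0=\mu_1\le\dots\le\mu_n\le1+\log n$. By the rearrangement inequality, $\Lambda$ is the minimum of the linear forms whose coefficients are permutations of $(\mu_i)$. So $\Lambda$ is concave. The second term of $w_\flat$ has Hessian form $2\sum_ah_a^2/(p_a+1/n)\ge\|h\|_1^2$, by the Cauchy–Schwarz inequality. Any two of its partial derivatives differ by at most $2\log(n+1)$.

It follows that moving a total mass $m$ between actions changes $w_\flat$ by at most $\Gamma m$. This gives $\Omega\le\Gamma$. It also gives claim 1, since moving any mass from outside $B$ to a minimizer of $x$ in $B$ strictly lowers the objective.

For claim 2, the second term of $w_\flat$ is minimized over $\Delta_B$ at the uniform distribution. It suffices to show the same for $\langle x,p\rangle-\Lambda(p)$.

Any $p\in\Delta_B$ can be written as $\sum_i\nu_i\,\mathrm{Unif}(C_i)$. Here $C_i\subseteq B$ indexes the $i$ largest entries of $p$, and $\nu_i=i(p_{(i)}-p_{(i+1)})$ with $p_{(n+1)}=0$. Summation by parts gives $\sum_i\nu_i=1$ and $\Lambda(p)=\sum_i\nu_i\log i$. Writing $\bar x_C$ for the mean of $x$ on $C$, we obtain
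$$\langle x,p\rangle-\Lambda(p)=\sum_i\nu_i\big(\bar x_{C_i}-\log|C_i|\big).$$
For every nonempty $C\subsetneq B$,
$$\bar x_B-\bar x_C=\Big(1-\frac{|C|}{|B|}\Big)(\bar x_{B\setminus C}-\bar x_C)\le1-\frac{|C|}{|B|}\le\log\frac{|B|}{|C|}.$$
So the sum is at least $\bar x_B-\log|B|$, which is its value at $\mathrm{Unif}(B)$. ∎

**Theorem 2 (Finite-time Convergence to $\pi_U^*$).** *Run exact HPMD with $w_\flat$. Under (C1) and (C3), $\pi_k=\pi_U^*$ for all large $k$. In particular, for $\eta_k=2^k$, $\tau_k=2^{-k}$ and $z_0=0$,*
$$\pi_k=\pi_U^*\quad\text{for all }k\ge2K_0,\qquad K_0=1+\big\lceil4H\log(18H\Gamma/\Delta^*)\big\rceil .$$

*Proof.* By Lemma 1, $\Delta^*u_k-2\|y_k\|>\Gamma$ for large $k$. Then $\pi_k$ is optimal by (2.2) and Lemma 4(1), so $\beta_ky_k$ is eventually constant. By (C3), $y_k\to0$, and Lemma 4(2) applies.

For the explicit schedule, take $\beta_k=2^k$ and $\alpha_k=4^k$. For $k\ge1$ we have $u_k\ge2^{k-2}$, $\lambda_k\ge1/4$ and $\rho_k\le4\Gamma2^{-k}$. Let $\theta=1-1/(4H)\ge3/4$. From (2.4) and $\bar e_1\le H$,
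$$\bar e_k\le\theta^{k-1}\Big(H+4H\Gamma\sum_{t\ge1}(2\theta)^{-t}\Big)\le9H\Gamma\theta^{k-1}.$$
For $k\ge K_0$ we have $2^{k-1}\ge\theta^{1-k}\ge18H\Gamma/\Delta^*$. Hence $\bar e_k\le\Delta^*/2$ and $\Delta^*u_k/2>\Gamma$. By (2.3), $0\le y_k\le\Delta^*u_k/2$, so $\pi_k$ is optimal by Lemma 4(1).

It follows that $\beta_ky_k=\beta_{K_0}y_{K_0}$ for $k\ge K_0$. For $k\ge2K_0$ this gives $0\le y_k\le A_{K_0}\bar e_{K_0}2^{-k}\le1$, and Lemma 4(2) completes the proof. ∎

## 5 Stochastic Homotopic Policy Mirror Descent

Let $\mathcal F_k$ be the history before $\hat Q_k$ is drawn. We assume that
$$0\le\hat Q_k\le H,\qquad\mathbb E[\hat Q_k\mid\mathcal F_k]=Q^{\pi_k}.\tag{5.1}$$
With a generative model, the standard random-horizon construction (see, e.g., [1]) meets (5.1) with one trajectory per pair. Independently for each $(s,a)$, draw $T$ with $\mathbb P(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Follow $\pi_k$ from $(s,a)$ for $T$ transitions, and set
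$$\hat Q_k(s,a)=H\,c(s_T,a_T).\tag{5.2}$$
An iteration then uses at most $|\mathcal S|nH$ transitions in expectation.

Under (5.1), $N_k$ is the largest absolute value of $|\mathcal S|(n+1)$ martingales. Their increments lie in predictable intervals of length $\alpha_tH$. The maximal Azuma–Hoeffding inequality [6] gives
$$\mathbb P\Big(\max_{t\le k}N_t\ge x\Big)\le4|\mathcal S|n\exp\Big(-\frac{2x^2}{H^2\sum_{t<k}\alpha_t^2}\Big).\tag{5.3}$$

### 5.1 Almost Sure Convergence of the Policy

We first consider the schedules that weight all estimates equally, that is, $\alpha_k=1$. The criterion has the form of Prokhorov's series test for the strong law of large numbers.

**Theorem 3.** *Let $\{\beta_k\}$ be deterministic, positive and nondecreasing. Set $\eta_k=1/\beta_k$ and $\tau_k=\beta_{k+1}-\beta_k$. Then $\pi_k\to\pi_w^*$ almost surely for every MDP, every $w\in\mathcal W$, every $z_0$ and all estimates satisfying (5.1) if and only if*
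$$\frac{\beta_k}k\to0\qquad\text{and}\qquad\sum_{j\ge0}\exp\big(-\epsilon\,\beta_{2^j}^2/2^j\big)<\infty\quad\text{for every }\epsilon>0.\tag{5.4}$$

*Proof.* Write $\chi_j=\beta_{2^j}^2/2^j$. Here $A_k=k$ and $u_k=k/\beta_k$, so (C2) holds with $L=2$, and the first part of (5.4) is (C1).

*Sufficiency.* The second part of (5.4) implies $\chi_j\to\infty$, and hence $\beta_k\to\infty$. By Lemma 3, it remains to show that $N_k+\tilde N_k=o(\beta_k)$ almost surely.

Let $S_i=\max_{t\le2^{i+1}}N_t$. For $2^j\le k<2^{j+1}$ we have $N_k+\tilde N_k\le2\sum_{i\le j}S_i$. Fix $\epsilon>0$. By (5.3), for all large $j$,
$$\mathbb P\big(\exists\, i\le j:\ S_i\ge\epsilon\beta_{2^j}2^{-(j-i)/4}\big)\le4|\mathcal S|n\sum_{l\ge0}e^{-\epsilon^2\chi_j2^{l/2}/H^2}\le Ce^{-\epsilon^2\chi_j/H^2},$$
with $C$ independent of $j$. These probabilities are summable. By the Borel–Cantelli lemma, almost surely $\sum_{i\le j}S_i\le7\epsilon\beta_{2^j}$ for all large $j$. Since $\beta_{2^j}\le\beta_k$ and $\epsilon$ is arbitrary, the claim follows.

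*Necessity.* Exact estimates satisfy (5.1), so $\beta_k/k\to0$ is necessary by Proposition 1. Assume it holds, and suppose that the series diverges for some $\epsilon_0>0$.

Take $\gamma=1/2$, two actions, the negative entropy, $z_0=0$ and the estimator (5.2). At a state $s_0$, let both actions cost $0$ and lead to an absorbing state with cost $1$. The variables $\hat Q_t(s_0,a)-1$ are then independent symmetric signs, and
$$\pi_k(1|s_0)=\frac1{1+e^{X_k/\beta_k}},\qquad X_k=\sum_{t<k}\big(\hat Q_t(s_0,1)-\hat Q_t(s_0,2)\big).$$
We use the standard lower bound for binomial tails. There are absolute constants $c_0,C_0>0$ such that a sum of $m$ independent symmetric signs is at least $x$ with probability at least $c_0e^{-C_0x^2/m}$, for $0\le x\le m/8$.

Take $\epsilon=\sqrt{\epsilon_0/C_0}$. The events $\{X_{2^j}-X_{2^{j-1}}\ge\epsilon\beta_{2^j}\}$ are independent, and the $j$-th involves $2^j$ signs. For large $j$ it has probability at least $c_0e^{-\epsilon_0\chi_j}$. By the second Borel–Cantelli lemma, infinitely many of these events occur almost surely. Thus $\limsup_k|X_k|/\beta_k\ge\epsilon/2$, and $\pi_k(1|s_0)\not\to1/2$. ∎

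For example, (5.4) holds if $\beta_k=o(k)$ and $\beta_k/\sqrt{k\log\log k}\to\infty$. It fails if $\beta_k=\mathcal O(\sqrt{k\log\log k})$. In particular, growing batches are not needed for policy convergence.

### 5.2 Exact Recovery and Sample Complexity

Lemma 4 tolerates perturbations of constant size in the dual variable. With $w_\flat$, it is therefore enough to keep $N_k/\beta_k$ below a constant. Fix $\vartheta\in(0,1)$ and put
$$q=\lceil\log_2(4H\Gamma)\rceil,\qquad\ell_k=\log\frac{4|\mathcal S|n(k+1)}\vartheta,\qquad\alpha_k=(k+1)^q,\qquad\beta_k=4H(k+1)^{q+1/2}\sqrt{\ell_k}.$$
These weights correspond to the parameters
$$\eta_k=\frac1{4H\sqrt{(k+1)\ell_k}},\qquad\tau_k=\frac{\beta_{k+1}-\beta_k}{\alpha_k},\tag{5.5}$$
which involve neither $\Delta^*$ nor a target accuracy. Define the decreasing function
$$\mathcal G(k)=44(q+1)\Gamma H^2\sqrt{\ell_k/k},$$
and let $K_*=\min\{k\ge1:\mathcal G(k)\le\Delta^*\}$.

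**Theorem 4 (Exact Recovery from Samples).** *Run HPMD with $w_\flat$, $z_0=0$, the parameters (5.5), and estimates satisfying (5.1). With probability at least $1-\vartheta$, the following hold simultaneously:*

1. *$\|V^{\pi_k}-V^*\|\le\mathcal G(k)$ for all $k\ge1$;*
2. *$\pi_k$ is optimal for all $k\ge K_*$;*
3. *$\pi_k=\pi_U^*$ for all $k\ge2K_*+1$.*

*Moreover, almost surely $\pi_k=\pi_U^*$ for all large $k$.*

*Proof.* Let $\mathcal E_k=\{N_k\le\beta_k/4\}$. Since $\sum_{t<k}\alpha_t^2\le k^{2q+1}$, (5.3) gives
$$\mathbb P(\mathcal E_k^c)\le4|\mathcal S|ne^{-2\ell_k}\le\vartheta/(k+1)^2 .$$
So all $\mathcal E_k$, $k\ge1$, hold with probability at least $1-\vartheta$. Almost surely, all but finitely many hold.

*Values.* We use the usual dual averaging estimate [16] for the potential $\Psi_t$ of Lemma 1. Strong convexity, $w_\flat\ge0$ and $\beta_{t+1}\ge\beta_t$ give
$$\Psi_{t+1}\ge\Psi_t+\frac{\beta_t}2\|\pi_{t+1}-\pi_t\|_1^2+\alpha_t\langle\hat Q_t,\pi_{t+1}\rangle\ge\Psi_t+\alpha_t\langle\hat Q_t,\pi_t\rangle-\frac{\alpha_t^2H^2}{2\beta_t}.$$
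Here $\Psi_0=0$, and $\sum_{t<k}\alpha_t^2H^2/(2\beta_t)\le Hk^{q+1/2}/8\le\beta_k/32$. Sum over $t<k$ and compare with the upper bound in (2.5). On $\mathcal E_k$,
$$A_k(\bar V_k-T^{\pi^*}\bar V_k)\le\Gamma\beta_k+2N_k+\beta_k/32\le2\Gamma\beta_k .$$
Since $\bar V_k-V^*=(I-\gamma\mathcal P_{\pi^*})^{-1}(\bar V_k-T^{\pi^*}\bar V_k)$, this yields $\bar e_k\le2H\Gamma/u_k$. Also $\rho_k\le2\Gamma/u_k$. By (2.3) and (2.4), on $\mathcal E_k$,
$$0\le y_k\le2H\Gamma,\qquad e_k\le4H\Gamma/u_k.\tag{5.6}$$
We have $A_k\ge k^{q+1}/(q+1)$, and $(1+1/k)^{q+1/2}\le e$ for $k>q$. Hence $4H\Gamma/u_k\le\mathcal G(k)$ for $k>q$. For $k\le q$ we have $\mathcal G(k)>H\ge e_k$. This proves claim 1, and also shows that $K_*>q$.

*Policies.* Let $K\ge K_*$ be such that $\mathcal E_k$ holds for all $k\ge K$. For these $k$ we have $\Delta^*u_k\ge4H\Gamma$. Let $x$ be the argument of $\mathsf p$ in (2.2), and let $B=\mathcal A^*(s)$. By (5.6), every $a\notin B$ satisfies
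$$x_a-\min_Bx\ge\Delta^*u_k-2H\Gamma-\tfrac12>\Gamma .$$
So $\pi_k$ is optimal by Lemma 4(1), and $\beta_ky_k=\beta_Ky_K$ for all $k\ge K$. If $k+1\ge2(K+1)$, then
$$0\le y_k\le2H\Gamma\,\beta_K/\beta_k\le2H\Gamma\,2^{-q}\le\tfrac12 .$$
Together with $\|M_k\|/\beta_k\le1/4$, this gives $\max_Bx-\min_Bx\le1$. By Lemma 4(2), $\pi_k=\pi_U^*$.

Taking $K=K_*$ proves claims 2 and 3. Almost surely some finite $K$ is admissible, which proves the last assertion. ∎

With the estimator (5.2), the expected numbers of transitions needed for an $\epsilon$-optimal last iterate, and for exact recovery of $\pi_U^*$, are respectively
$$\tilde{\mathcal O}\Big(\frac{|\mathcal S||\mathcal A|}{(1-\gamma)^5\max\{\epsilon,\Delta^*\}^2}\Big)\qquad\text{and}\qquad\tilde{\mathcal O}\Big(\frac{|\mathcal S||\mathcal A|}{(1-\gamma)^5(\Delta^*)^2}\Big).$$
Compared with [14], policy convergence no longer costs an exponent $1/(1-2\beta)$, and the power of the horizon drops from $7$ to $5$. The failure probability enters only logarithmically, whereas the gap-dependent bound of [14] scales as $\vartheta^{-6}$.

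For values alone, the order $(1-\gamma)^{-5}\epsilon^{-2}$ already appears for a randomly selected iterate of stochastic PMD [10], and last-iterate value guarantees are given in [9]. The new content of Theorem 4 is that the same run also identifies $\pi_U^*$ exactly.

## 6 Concluding Remarks

The policy convergence of HPMD needs only continuity and strict convexity of the distance-generating function on the closed simplex. For this class, (C1)–(C3) describe exactly the schedules that select $\pi_w^*$. Allowing nonsmooth functions turns asymptotic selection into exact recovery, even from single-trajectory estimates.

Three limitations remain. Theorem 1 gives no rate for a general $w$, and the necessity of (C2) refers to the whole class $\mathcal W$; a particular function may allow faster growth, as Theorem 2 shows. When iterates reach the boundary of the simplex, our analysis uses the subgradient rule (2.1) of [14], so it does not cover the projected variants in [12, 15]. Finally, the horizon dependence in Theorem 4 is above the minimax order $(1-\gamma)^{-3}$ for finding an $\epsilon$-optimal policy [2, 4].
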